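\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Weighted proration in airlines problems:\\ fewer axioms and restricted itineraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fare of an interline ticket is usually divided in proportion to weights attached to its flights. Berganti\~nos and Lorenzo characterized these rules by additivity, null airline, independence of other airlines, and ratio preservation. We show that null airline is redundant and that additivity can be weakened to the requirement that an extra passenger harms no airline. When all round trips are allowed, ratio preservation is needed only for connecting flights. We then keep ratio preservation in full and restrict the itineraries. In a network of radius $\rho$, the characterization holds when tickets are limited to $\rho+3$ flights, and this bound is sharp. When all routes are two-way and tickets are limited to $k\geq4$ flights, we find all rules satisfying the axioms: they are all weighted exactly when the cycles of length at most $2k-2$ span the real cycle space. Finally, for a class of two-way networks, we determine when the characterization holds if no airport may be visited twice.
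\end{abstract}

\section{Introduction}

A passenger who changes airlines during a journey often pays a single fare, which the carriers must then divide. Under the proration system of the International Air Transport Association (IATA), each leg has a factor based on its mileage, and the fare is split in proportion to these factors.

Berganti\~nos and Lorenzo (2025), BL from now on, gave an axiomatic foundation for this practice. A weighted flights rule fixes a positive weight for each route and divides every fare proportionally. The main theorem of BL (their Theorem 1) says that these are the only rules satisfying four axioms. Additivity allows groups of passengers to be settled separately. Null airline gives nothing to an airline that carries nobody. Independence of other airlines makes the revenue of an airline insensitive to who operates the remaining flights. Ratio preservation requires two airlines to be paid in the same proportion on any two tickets in which they provide the same flights. We strengthen this theorem in two directions: we ask less of the rule, and we allow fewer itineraries. As in BL, the network is strongly connected.

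We begin with the axioms. We prove that independence of other airlines, by itself, implies null airline. Hence the four axioms are not independent, contrary to what BL state. We also prove that, under independence of other airlines, additivity follows from passenger monotonicity, which only says that no airline loses when one more ticket is sold. Our main result (Theorem \ref{main}) characterizes the weighted flights rules by passenger monotonicity, independence of other airlines, and ratio preservation for pairs of connecting flights. Thus one axiom of BL disappears and two others are weakened. The result holds whenever all round trips are admissible, and in particular on the domain of BL.

That domain is very large. The argument of BL needs a ticket containing any two given flights, however long the ticket and even if it returns to an airport already visited. Actual tickets have few legs. We therefore ask whether passenger monotonicity, independence of other airlines, and (full) ratio preservation still force weights when tickets have at most $k$ flights. They do if some airport reaches every other one in at most $k-3$ flights, and this bound cannot be improved in general (Theorem \ref{radius}). If every route is flown in both directions and $k\geq4$, we obtain a complete answer (Theorem \ref{twoway}). The axioms then characterize an explicit larger family, which reduces to the weighted flights rules if and only if the cycles of length at most $2k-2$ span the real cycle space of the network.

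Lastly, we consider tickets that never visit an airport twice, in networks where every route is flown in both directions. Here the characterization fails, even with the four axioms of BL, as soon as the removal of some airport leaves three or more components. This covers a pure hub-and-spoke network with at least three spokes. We prove that there is no other obstruction if each 2-connected block contains two airports joined by four internally disjoint paths (Theorem \ref{simple}). Three paths are not enough.

\subsection{Related literature}

Revenue sharing among airlines has been studied with cooperative games by Kimms and \c{C}etiner (2012), who use the nucleolus, and by Wang (2020), who uses the Shapley value. The closest paper to ours is BL. The model, the weighted flights rules, and the axioms that we weaken are theirs, as is the device of giving each flight to a separate airline. Shan and Chu (2026) characterize a weighted proportional method for sharing tolls on general highway networks. Their weights are data that appear in the axioms, whereas here the existence of weights is the conclusion.

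Replacing additivity and a null axiom by monotonicity goes back to Young (1985), although his axiom and his proof differ from ours. Passenger monotonicity is the counterpart of the user-addition monotonicity considered by Ghosh \emph{et al.} (2025) for subscription platforms. Our use of mergers follows the literature on merging and splitting claims (O'Neill, 1982; de Frutos, 1999; Ju \emph{et al.}, 2007).

Ratio preservation is analogous to independence of irrelevant alternatives in Luce (1959), with itineraries in the role of menus. It is known that, on a restricted collection of menus, constant ratios need not come from weights, and that conditions on products of ratios along cycles restore the conclusion. See Ahumada and \"Ulk\"u (2018) and Echenique and Saito (2019) for such conditions, and Al\'os-Ferrer and Mihm (2025) and Rodrigues-Neto \emph{et al.} (2025) for arbitrary collections of menus. We use this passage from cycles to weights. Our contribution on this point is to find, in terms of the network, when the cycle conditions hold without being assumed.

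\bigskip

Section 2 contains the model and Section 3 the axioms. Section 4 proves the main characterization. Section 5 deals with short itineraries and Section 6 with itineraries that do not repeat airports. Section 7 concludes.

\section{The model}

The \textbf{network} is a fixed finite directed graph $(V,E)$ without loops. It is strongly connected and $|V|\geq3$. We call its vertices airports and its edges \textbf{routes}. There are infinitely many potential airlines, forming a set $\mathcal{N}\subseteq\{1,2,\ldots\}$, and infinitely many potential passengers.

An \textbf{itinerary} is a nonempty sequence $I=(e_1,\ldots,e_n)$ of distinct routes, each starting where the previous one ends. It is a \textbf{round trip} if $e_n$ ends where $e_1$ starts. We fix a set $\I$ of admissible itineraries. The main cases are:
\begin{itemize}
\item $\I_\infty$, all itineraries;
\item $\I_k$, those with at most $k$ routes, where $k\geq2$;
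\item $\I_S$, those in which no airport appears twice.
\end{itemize}
We take $\I_\infty$ as the domain of BL, because their definition of a path does not forbid repeated airports and their proof joins any two flights by an itinerary. The stricter meaning of ``path'' gives $\I_S$, which is studied in Section 6.

An \textbf{airlines problem} is a tuple $A=(N,F,M,(f^j,p^j)_{j\in M})$. Here $N\subset\mathcal{N}$ is a finite set of airlines and $F\subseteq E\times N$ is the set of flights, where $(e,i)\in F$ means that $i$ operates route $e$. Every airline operates some route and every route is operated by some airline.\footnote{So $E$ is the set of routes actually served. Neither our axioms nor those in Theorem 1 of BL compare problems with different sets of served routes. If this set may vary, their theorem and ours apply to each such set separately.} The set $M$ of passengers is finite and nonempty. Passenger $j$ pays $p^j>0$ for a set $f^j\subseteq F$ consisting of one flight on each route of an admissible itinerary. We write $E^j$ for the routes in $f^j$, $N^j$ for the airlines in $f^j$, and $f_i^j$ for the flights in $f^j$ operated by $i$. For $\varnothing\neq T\subseteq M$, the problem $A_{|T}$ keeps $N$ and $F$ and only the passengers in $T$.

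A \textbf{rule} $R$ assigns to each problem a vector $R(A)\in\mathbb{R}_+^N$ whose coordinates add up to $\sum_{j\in M}p^j$. Given a weight system $w\in\mathbb{R}_{++}^E$, the \textbf{weighted flights rule} is
\[
W_i^w(A)=\sum_{j\in M}\frac{\sum_{(e,i)\in f_i^j}w_e}{\sum_{e\in E^j}w_e}\,p^j .
\]
The family of these rules is denoted by $\F$. Constant weights give the \textbf{equal flights rule}.

We also need a wider class. We say that $R$ is a \textbf{flight-by-flight rule} if, for every passenger $j$, admissible itinerary $I$, and price $p$, there are nonnegative \emph{shares} $(x_e(j,I,p))_{e\in I}$ adding up to $p$ such that, for every problem,
\begin{equation}\label{fbf}
R_i(A)=\sum_{j\in M}\ \sum_{(e,i)\in f_i^j}x_e(j,E^j,p^j).
\end{equation}
In this notation an itinerary is identified with its set of routes.

\section{Axioms}

We first recall the four axioms in the theorem of BL. Each condition is imposed on every problem $A$.

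\medskip
\textbf{Additivity.} If $\varnothing\neq T\subsetneq M$, then $R(A)=R(A_{|T})+R(A_{|M\setminus T})$.

\medskip
\textbf{Null airline.} If $i$ is null, that is, $f_i^j=\varnothing$ for all $j\in M$, then $R_i(A)=0$.

\medskip
\textbf{Independence of other airlines.} Given any map $\sigma:F\to\mathcal{N}$, let $A^\sigma$ be obtained by replacing each flight $(e,i)$ with $(e,\sigma(e,i))$, both in $F$ and in every $f^j$. Its set of airlines is $\sigma(F)$. If $i\in N$ and $\sigma^{-1}(i)$ is exactly the set of flights of $i$ in $A$, then $R_i(A^\sigma)=R_i(A)$.

As in BL, the map $\sigma$ is arbitrary. In particular, two airlines that serve a common route may merge, and their flights on that route then become one.

\medskip
\textbf{Ratio preservation.} If $j,j'\in M$ and $i,i'\in N^j\cap N^{j'}$ satisfy $f_i^j=f_i^{j'}$ and $f_{i'}^j=f_{i'}^{j'}$, then
\begin{equation}\label{rp}
\frac{R_i(A_{|\{j\}})}{R_{i'}(A_{|\{j\}})}=\frac{R_i(A_{|\{j'\}})}{R_{i'}(A_{|\{j'\}})}.
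\end{equation}
The quotients must be defined for both orders of $i$ and $i'$, so the four amounts are positive.

\medskip
We now weaken the first and the last of these axioms.

\medskip
\textbf{Passenger monotonicity} says that the sale of one more ticket harms no airline. Formally, if $|M|\geq2$ and $j\in M$, then $R_i(A)\geq R_i(A_{|M\setminus\{j\}})$ for all $i\in N$.

Additivity implies this axiom, because allocations are nonnegative. The converse fails: consider the rule that gives the first monetary unit of total revenue to the airline with the lowest index and the rest to the one with the highest index.

\medskip
\textbf{Ratio preservation for connections} concerns only two airlines that provide one flight each, one arriving at the airport from which the other departs. Formally, we require positivity and (\ref{rp}) only when $f_i^j=f_i^{j'}=\{(e,i)\}$, $f_{i'}^j=f_{i'}^{j'}=\{(e',i')\}$, and $e$ ends where $e'$ starts.

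\medskip
Two further axioms of BL appear only in Corollary \ref{fixed}. Given $w$, \textbf{pairwise homogeneity} requires $R_i(A)=\lambda R_{i'}(A)$ whenever $\lambda>0$ and, for all $j\in M$, the total weight of $f_i^j$ is $\lambda$ times that of $f_{i'}^j$. \textbf{Flights equivalence} requires $R_i(A)=R_{i'}(A)$ whenever $|f_i^j|=|f_{i'}^j|$ for all $j\in M$.

\section{The family of weighted flights rules}

We first study the consequences of independence of other airlines, and then add the other two axioms one at a time. The first three results hold for any $\I$.

A \emph{merger} is a map $\tau:N\to\mathcal{N}$. We write $A^\tau$ for $A^\sigma$ with $\sigma(e,i)=\tau(i)$. A change of names is a special case.

\begin{proposition}\label{null}
Let $R$ satisfy independence of other airlines. Then:

$(a)$ $R_h(A^\tau)=\sum_{i:\tau(i)=h}R_i(A)$ for every merger $\tau$ and every $h\in\tau(N)$;

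$(b)$ $R$ satisfies null airline.
\end{proposition}

\begin{proof}
$(a)$ Suppose first that $\tau$ sends a set $S\subseteq N$ to one name $h\notin N\setminus S$ and fixes the other airlines. These other airlines keep their amounts, and total revenue does not change. Hence $h$ receives $\sum_{i\in S}R_i(A)$. Any merger is a composition of such steps: merge each set $\tau^{-1}(h)$ under its own name outside $N\cup\tau(N)$, and then change these names one by one.

$(b)$ Let $i$ be null in $A$. Form $A'$ by adding a null airline $i'$ that operates the same routes as $i$. Form $A''$ by adding to $A'$ another such airline $i''$. Any merger that maps $\{i,i',i''\}$ onto $\{i,i'\}$ and fixes the other airlines turns $A''$ into $A'$.

Let $y=R_i(A')$. We may send any one of the three airlines to $i$ and the other two to $i'$. By $(a)$, each of the three receives $y$ in $A''$. We may also send two of them to $i$, which gives $y=2y$. So $y=0$. Merging all three into $i$ turns $A''$ into $A$, and therefore $R_i(A)=3y=0$.
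\end{proof}

To argue that null airline is needed, BL use a rule that splits each fare equally among the airlines that the passenger does not use. That rule violates independence of other airlines. With one passenger and three unused airlines, a merger of two of them raises the amount of the third from $p^j/3$ to $p^j/2$.

\begin{theorem}\label{structure}
A rule satisfies passenger monotonicity and independence of other airlines if and only if it is a flight-by-flight rule. In particular, these two axioms imply additivity and null airline.
\end{theorem}

\begin{proof}
Formula (\ref{fbf}) shows that a flight-by-flight rule satisfies additivity, null airline, passenger monotonicity, and independence of other airlines.

Conversely, let $R$ satisfy the two axioms. Given $(j,I,p)$, consider the following problem $A^0(j,I,p)$. Its only passenger is $j$, who pays $p$. She flies each route of $I$ with a separate airline, which operates no other flight. One further airline operates all routes in $E$ and is null. Let $x_e(j,I,p)$ be the amount of the airline carrying $j$ on $e$. By Proposition \ref{null}, these amounts do not depend on the names of the airlines, and they add up to $p$.

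Now take any problem $A$. For each $j\in M$ and $e\in E^j$, add a new airline $[j,e]$ that operates only route $e$, and let $j$ fly $e$ with $[j,e]$. The airlines in $N$ keep their flights and become null. Call this problem $A^*$.

Merging all null airlines of $A^*_{|\{j\}}$ produces $A^0(j,E^j,p^j)$. Repeated use of passenger monotonicity, followed by Proposition \ref{null}$(a)$, gives
\[
R_{[j,e]}(A^*)\ \geq\ R_{[j,e]}(A^*_{|\{j\}})=x_e(j,E^j,p^j).
\]
Summed over all pairs $(j,e)$, the right-hand sides already exhaust the revenue of $A^*$. Hence all these inequalities are equalities, and the airlines in $N$ receive zero in $A^*$.

Finally, merge each $[j,e]$ into the airline that carries $j$ on $e$ in $A$. This turns $A^*$ into $A$, and Proposition \ref{null}$(a)$ yields (\ref{fbf}).
\end{proof}

The next lemma expresses the ratio axioms in terms of shares. Consider two distinct routes $e,e'$ that lie on a common admissible itinerary. We say that they have a \emph{fixed ratio} if their shares are always positive on such itineraries and
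\[
c(e,e')=\log\frac{x_{e'}(j,I,p)}{x_e(j,I,p)}
\]
is the same for all $(j,I,p)$ with $e,e'\in I$. We put $c(e,e)=0$.

\begin{lemma}\label{ratios}
A flight-by-flight rule satisfies ratio preservation if and only if every such pair $e,e'$ has a fixed ratio. If it satisfies ratio preservation for connections, then every such pair in which $e$ ends where $e'$ starts has a fixed ratio.
\end{lemma}

\begin{proof}
Take $(j,I,p)$ and $(j',I',p')$ with $j\neq j'$ and with $e,e'$ in both itineraries. Place both passengers in a problem where each route has a single operator and different routes have different operators. The relevant axiom, applied to the operators of $e$ and $e'$, says that the four shares are positive and the two ratios agree. If $j=j'$, compare both triples with one that involves another passenger.

Conversely, if all pairs have fixed ratios, the share vectors of two passengers are positive and proportional on their common routes. This gives (\ref{rp}).
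\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that $\I$ contains all round trips, as $\I_\infty$ does. A rule satisfies passenger monotonicity, independence of other airlines, and ratio preservation for connections if and only if it belongs to $\F$.
\end{theorem}

\begin{proof}
A weighted flights rule is a flight-by-flight rule with fixed ratios, so it satisfies the axioms.

Let $R$ satisfy the axioms. By Theorem \ref{structure}, it is a flight-by-flight rule with some shares $x$. Let $L$ be the directed graph whose vertices are the routes, with an arc from $e$ to $e'$ when $e$ ends where $e'$ starts. Since the network is strongly connected, so is $L$. A directed cycle of $L$ without repeated vertices is a round trip, and every arc of $L$ lies on such a cycle. By Lemma \ref{ratios}, $c$ is defined on all arcs of $L$.

Let $I=(e_1,\ldots,e_n)$ be a round trip and put $e_{n+1}=e_1$. For any $j$ and $p$,
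\[
\sum_{r=1}^n c(e_r,e_{r+1})=\sum_{r=1}^n\bigl(\log x_{e_{r+1}}(j,I,p)-\log x_{e_r}(j,I,p)\bigr)=0.
\]
A closed directed walk in $L$ decomposes into directed cycles, so $c$ sums to zero along it too.

Fix a route $e_0$ and let $\varphi(e)$ be the sum of $c$ along a directed walk in $L$ from $e_0$ to $e$. Two such walks give the same value, since both can be closed by the same walk from $e$ to $e_0$. Thus $c(e,e')=\varphi(e')-\varphi(e)$ on every arc of $L$.

Set $w_e=\exp\varphi(e)$. In any admissible itinerary $I$, the number $x_e(j,I,p)/w_e$ is the same for consecutive routes, and hence for all $e\in I$. As the shares add up to $p$, we conclude that $R=W^w$.
\end{proof}

BL also characterize single rules. Their Theorem 6 assumes $|f^j|\geq2$, their Theorem 8 assumes $|F\setminus f^j|\geq3$, and both use additivity. The following versions need none of these assumptions.

\begin{corollary}\label{fixed}
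Let $\I$ be arbitrary. Among the rules satisfying passenger monotonicity and independence of other airlines, $W^w$ is the only one satisfying pairwise homogeneity for $w$, and the equal flights rule is the only one satisfying flights equivalence.
\end{corollary}

\begin{proof}
By their formulas, both rules satisfy the stated axioms. For uniqueness, apply Theorem \ref{structure}. In $A^0(j,I,p)$, pairwise homogeneity makes the shares proportional to $w$, and flights equivalence makes them equal.
\end{proof}

On $\I_\infty$, none of the axioms in Theorem \ref{main} can be dropped.

\begin{itemize}
\item Divide total revenue in proportion to $\sum_{j\in M}|f_i^j|$. This rule fails only passenger monotonicity. An airline whose single one-flight passenger pays $10$ drops to $6$ when another airline sells a one-flight ticket for $2$.

\item Divide each fare $p^j$ equally among the airlines in $N^j$. This rule fails only independence of other airlines, as is seen by merging two of three airlines on a ticket.

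\item Divide each fare $p^j$ using weight $p^j$ for one fixed route and weight $1$ for all others. This flight-by-flight rule fails only ratio preservation for connections.
\end{itemize}

\section{Itineraries with few flights}

In this section and the next, the \textbf{three axioms} are passenger monotonicity, independence of other airlines, and (full) ratio preservation. By Theorem \ref{structure}, they are jointly equivalent to the four axioms of BL. So all the results below, positive or negative, apply to those four axioms as well.

Let $\I$ be $\I_k$ or $\I_S$. In both cases, consecutive portions of admissible itineraries are admissible. A \emph{connection} is an admissible itinerary with two routes. Given a real function $t$ on connections, put
\[
t(e_1,\ldots,e_n)=\sum_{r=1}^{n-1}t(e_r,e_{r+1}).
\]
We call $t$ \textbf{consistent} if, for all $I,J\in\I$:
\begin{itemize}
\item[(C1)] $t(I)=t(J)$ when $I$ and $J$ have the same first route and the same last route;
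\item[(C2)] $t(I)+t(J)=0$ when the first route of each is the last route of the other.
\end{itemize}
We call $t$ \textbf{exact} if $t(e,e')=\varphi(e')-\varphi(e)$ for some $\varphi:E\to\mathbb{R}$. Exact functions are consistent. For consistent $t$, let $R^t$ be the flight-by-flight rule in which the share of $e_r$ in $(e_1,\ldots,e_n)$ is proportional to $\exp t(e_1,\ldots,e_r)$.

\begin{proposition}\label{consistent}
On $\I_k$ or $\I_S$, a rule satisfies the three axioms if and only if it equals $R^t$ for a consistent $t$. Moreover, $R^t\in\F$ if and only if $t$ is exact.
\end{proposition}

\begin{proof}
Let $t$ be consistent. For $r<s$, the share of $e_s$ divided by that of $e_r$ is $\exp t(e_r,\ldots,e_s)$. By (C1) and (C2), this ratio is the same in every admissible itinerary containing the two routes, in either order. In particular, the shares depend only on the set of routes, so $R^t$ is well defined. It satisfies the axioms by Theorem \ref{structure} and Lemma \ref{ratios}.

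Conversely, by the same results, a rule satisfying the axioms is flight-by-flight with fixed ratios. Let $t$ be the restriction of $c$ to connections. Telescoping gives $t(e_1,\ldots,e_n)=c(e_1,e_n)$. Since $c(e,e')=-c(e',e)$, the function $t$ is consistent, and the rule is $R^t$.

Finally, $R^t=W^w$ holds if and only if $t(e,e')=\log w_{e'}-\log w_e$ for all connections.
\end{proof}

The following construction will be used twice.

\begin{example}\label{doubling}\upshape
Suppose that $E$ is partitioned into three classes, indexed modulo $3$, and that no admissible itinerary meets all three. Suppose also that each class $s$ contains routes $g_s$ and $h_s$ such that $(g_s,h_{s'})$ is a connection whenever $s\neq s'$.

If an itinerary lies in one class, divide its fare equally among its flights. If it meets classes $s$ and $s+1$, give each flight of class $s+1$ twice as much as each flight of class $s$. This flight-by-flight rule has fixed ratios, so it satisfies the three axioms. If it were $W^w$, then $w_{h_{s+1}}=2w_{g_s}$ and $w_{g_{s+1}}=2w_{h_s}$ for every $s$. Multiplying the six equations gives $1=64$. Hence the rule is not in $\F$.
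\end{example}

The \textbf{radius} of the network is the least $\rho$ such that some airport reaches every other airport using at most $\rho$ routes.

\begin{theorem}\label{radius}
If the network has radius $\rho$ and $k\geq\rho+3$, the three axioms characterize $\F$ on $\I_k$. For every $\rho\geq1$, there is a network of radius $\rho$ in which they do not characterize $\F$ on $\I_{\rho+2}$.
\end{theorem}

\begin{proof}
Let $R$ satisfy the axioms, and let $c$ be as in Lemma \ref{ratios}. Take an airport $o$ attaining the radius and a route $e_0$ ending at $o$. For a route $e\neq e_0$, let $P$ be a shortest path, possibly empty, from $o$ to the origin of $e$. This path never enters $o$ and never leaves the origin of $e$, so it contains neither $e_0$ nor $e$. Thus $I_e=(e_0,P,e)$ is an itinerary with at most $\rho+2$ routes. Put $I_{e_0}=(e_0)$, and define $\varphi(e)=c(e_0,e)$ for all $e$.

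Let $(e,e')$ be a connection. Either $e'$ already belongs to $I_e$, or it can be appended to $I_e$. In both cases $e_0$, $e$, and $e'$ lie on one admissible itinerary. Computing the ratios on that itinerary gives $c(e,e')=\varphi(e')-\varphi(e)$. By Proposition \ref{consistent}, $R\in\F$.

For the second statement, take three directed circuits with $\rho+1$ routes each, which share one airport $o$ and are otherwise disjoint. The radius is $\rho$. An itinerary meeting all three circuits contains a whole circuit, a route before it, and a route after it. So it has at least $\rho+3$ routes. Example \ref{doubling} therefore applies on $\I_{\rho+2}$, with the circuits as classes and with $g_s$ and $h_s$ the routes of circuit $s$ that enter and leave $o$.
\end{proof}

The network is \textbf{two-way} if, for each route $e=(a,b)$, the reverse $\bar e=(b,a)$ is also a route. For such networks we can describe all rules satisfying the axioms.

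From now on, a \emph{cycle} is a closed path through three or more distinct airports. We identify a cycle with the vector in $\mathbb{R}^E$ that equals $1$ on its routes, $-1$ on their reverses, and $0$ elsewhere. The \emph{real cycle space} is the span of these vectors.

A \emph{tilt} is a function $\gamma:E\to\mathbb{R}$ with $\gamma(\bar e)=-\gamma(e)$. It is \emph{$k$-balanced} if it sums to zero along every cycle of length at most $2k-2$. Given a weight system $w$ and a $k$-balanced tilt $\gamma$, the \textbf{tilted rule} $W^{w,\gamma}$ is the flight-by-flight rule on $\I_k$ in which the share of $e_r$ in $(e_1,\ldots,e_n)$ is proportional to
\[
w_{e_r}\exp\bigl(\gamma(e_1)+\cdots+\gamma(e_{r-1})\bigr).
\]

\begin{theorem}\label{twoway}
Let the network be two-way, let $k\geq4$, and let $\I=\I_k$.

$(a)$ A rule satisfies the three axioms if and only if it is a tilted rule.

$(b)$ $W^{w,\gamma}\in\F$ if and only if $\gamma$ sums to zero along every cycle.

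$(c)$ The three axioms characterize $\F$ if and only if the cycles of length at most $2k-2$ span the real cycle space.
\end{theorem}

\begin{proof}
$(a)$ By Proposition \ref{consistent}, it suffices to show that the consistent functions are those of the form
\begin{equation}\label{tilt}
t(e,e')=\varphi(e')-\varphi(e)+\gamma(e),
\end{equation}
with $\gamma$ a $k$-balanced tilt. For such a function, $R^t=W^{w,\gamma}$ with $w=\exp\varphi$.

Let $t$ have this form. A closed walk of length at most $2k-2$ decomposes into cycles of length at most $2k-2$ and pairs $e,\bar e$. So $\gamma$ sums to zero along it. For $I=(e_1,\ldots,e_n)$, let $I^-$ be $I$ without its last route. Then $t(I)$ equals $\varphi(e_n)-\varphi(e_1)$ plus the sum of $\gamma$ along $I^-$. In (C1), $I^-$ followed by the reverse of $J^-$ is a closed walk of length at most $2k-2$. In (C2), so is $I^-$ followed by $J^-$. Hence $t$ is consistent.

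Conversely, let $t$ be consistent and let $c$ be the function associated with $R^t$. For each airport $v$, choose a neighbor $z$. For any neighbors $a,b$ of $v$, possibly equal, the routes $(a,v)$, $(v,b)$, and $(v,z)$ lie on a common admissible itinerary. Indeed, we can use
\[
\begin{array}{ll}
((a,v),(v,z)) & \text{if } b=z,\\
((v,z),(z,v),(v,b)) & \text{if } a=z\neq b,\\
((a,v),(v,z),(z,v),(v,b)) & \text{if } a\neq z \text{ and } b\neq z.
\end{array}
\]
Thus $\psi_v(e)=c((v,z),e)$ is defined for each route $e$ entering or leaving $v$, and every connection at $v$ satisfies $t(e,e')=\psi_v(e')-\psi_v(e)$. For $e=(a,b)$, set
\[
\varphi(e)=\psi_a(e),\qquad \gamma(e)=\psi_a(e)-\psi_b(e).
\]
Then (\ref{tilt}) holds. Applying (C2) to $(e,\bar e)$ and $(\bar e,e)$ shows that $\gamma$ is a tilt.

Let $(e_1,\ldots,e_n)$ be a cycle with $n\leq2k-2$, and let $m=\lfloor n/2\rfloor+1$. The itineraries $(e_1,\ldots,e_m)$ and $(e_m,\ldots,e_n,e_1)$ have at most $k$ routes each. By (C2) and (\ref{tilt}), $\sum_{r=1}^n\gamma(e_r)=0$. So $\gamma$ is $k$-balanced.

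$(b)$ If the function (\ref{tilt}) is exact, summing it over the connections of a cycle shows that $\gamma$ sums to zero along that cycle. Conversely, if $\gamma$ sums to zero along all cycles, it does so along all closed walks. Then $\gamma(a,b)=\pi(b)-\pi(a)$ for some $\pi:V\to\mathbb{R}$. The function $(a,b)\mapsto\varphi(a,b)+\pi(a)$ shows that $t$ is exact.

$(c)$ Every linear functional on the real cycle space is given by summing some tilt along cycles. By $(a)$ and $(b)$, the axioms characterize $\F$ if and only if every such functional that vanishes on the cycles of length at most $2k-2$ is zero. This is the spanning condition.
\end{proof}

For example, on a two-way ring of $n$ airports with $k\geq4$, the characterization holds exactly when $n\leq2k-2$. On a longer ring, the axioms allow each clockwise leg to earn twice as much as the clockwise leg before it. On a two-way tree of any size, tickets with at most four flights suffice. Three flights do not, since for $\rho=1$ the network built in Theorem \ref{radius} is a hub with three spokes. So the assumption $k\geq4$ is needed.

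\section{Itineraries that do not repeat airports}

In this section $\I=\I_S$ and the network is two-way. We view it as an undirected graph $G$, whose edges we call \emph{links}. A \emph{block} is a maximal connected subgraph without a cut vertex of its own. It is either a single link or 2-connected, and in the second case we call it \emph{large}.

We use the standard ear construction, which goes back to Whitney (1932). If $H$ is a 2-connected proper subgraph of a 2-connected graph $B$, then $B$ contains an \emph{ear} of $H$, that is, a path with distinct ends in $H$ whose links and interior vertices are outside $H$. Adding an ear preserves 2-connectedness.

\begin{theorem}\label{simple}
Let the network be two-way and let $\I=\I_S$.

$(a)$ If some airport belongs to three or more blocks, the three axioms do not characterize $\F$.

$(b)$ Suppose that each large block contains two airports joined by four internally disjoint paths. Then the three axioms characterize $\F$ if and only if no airport belongs to three or more blocks.
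\end{theorem}

\begin{proof}
$(a)$ Let $v$ be such an airport. Divide the components of $G-v$ into three nonempty groups. Assign each route to the group containing its ends other than $v$. An admissible itinerary passes through $v$ at most once, so it meets at most two classes. Choose a neighbor $a_s$ of $v$ in each group $s$, and apply Example \ref{doubling} with $g_s=(a_s,v)$ and $h_s=(v,a_s)$.

$(b)$ Assume that no airport belongs to three or more blocks, and let $t$ be consistent. By $(a)$ and Proposition \ref{consistent}, it remains to prove that $t$ is exact.

We now write itineraries as sequences of airports. Thus $t(a,v,b)$ is the value of the connection $((a,v),(v,b))$. Applying (C2) to $(v_1,v_2,v_3,v_4)$ and $(v_3,v_4,\ldots,v_n,v_1,v_2)$ gives:
\begin{itemize}
\item[(C3)] $t$ sums to zero over the $n$ connections of any cycle $v_1,\ldots,v_n$ with $n\geq4$.
\end{itemize}
To \emph{normalize} on a set of routes is to subtract from $t$ an exact function whose $\varphi$ is zero outside that set. This affects neither consistency nor exactness. By normalizing on the routes of a directed path, we can make $t$ zero on the connections of that path. We say that $t$ \emph{vanishes on} a subgraph if it is zero on all connections inside it.

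\medskip
\emph{Step 1. Let $P_1,\ldots,P_4$ be internally disjoint paths between $u$ and $v$. After normalizing on their routes, $t$ vanishes on their union.}

At most one path is a single link, so we may assume that $P_1,P_2,P_3$ have interior airports. Normalize so that $t$ vanishes on each of the four paths. Let $\lambda_{rs}$ be the value of the connection that reaches $u$ along $P_r$ and leaves along $P_s$. Define $\mu_{rs}$ in the same way at $v$. Whenever $\{r,s,m\}=\{1,2,3\}$,
\begin{align}
\lambda_{rs}+\mu_{sr}&=0,\label{s1}\\
\lambda_{rm}+\mu_{ms}&=\lambda_{r4}+\mu_{4s},\label{s2}\\
\mu_{rm}+\lambda_{ms}&=\mu_{r4}+\lambda_{4s}.\label{s3}
\end{align}
Equation (\ref{s1}) is (C3). Equation (\ref{s2}) is (C1) for the two itineraries that begin with the route of $P_r$ into $u$, follow $P_m$ or $P_4$, and end with the route of $P_s$ out of $v$. Exchanging $u$ and $v$ gives (\ref{s3}).

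From (\ref{s1}) and (\ref{s2}),
\begin{equation}\label{s4}
\lambda_{rm}-\lambda_{sm}=\lambda_{r4}+\mu_{4s}.
\end{equation}
Add to (\ref{s4}) the same equation with $r$ and $s$ exchanged. We find that any two of the three numbers $\lambda_{r4}+\mu_{4r}$, $r\leq3$, have sum zero. So all three are zero.

Put $\alpha_r=\mu_{4r}=-\lambda_{r4}$ for $r\leq3$, and put $\beta_4=0$. By (\ref{s4}), for $m\leq3$ the number $\beta_m=\lambda_{rm}+\alpha_r$ does not depend on $r\in\{1,2,3\}\setminus\{m\}$. By (\ref{s1}), $\mu_{mr}=\alpha_r-\beta_m$. Now (\ref{s3}) reads $\mu_{r4}+\beta_r=\beta_s-\lambda_{4s}$ for all distinct $r,s\leq3$. These six equations force the six expressions to have a common value, which we call $\alpha_4$.

Altogether, $\lambda_{rs}=\beta_s-\alpha_r$ and $\mu_{rs}=\alpha_s-\beta_r$ for all distinct $r,s\leq4$. To finish, normalize with $\varphi=\alpha_r$ on the routes of $P_r$ directed towards $u$, and $\varphi=\beta_r$ on those directed towards $v$.

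\medskip
\emph{Step 2. Let $t$ vanish on a 2-connected subgraph $H$ that is not a cycle. Let $u\in H$ be adjacent in $G$ to $q\notin H$. Then neither $t(a,u,q)$ nor $t(q,u,a)$ depends on the neighbor $a$ of $u$ in $H$.}

Let $a,a'$ be two such neighbors and let $P$ be a path between them in $H-u$. Suppose that $P$ misses some airport of $H-u$. Since $H-u$ is connected, it has an airport $z'$ outside $P$ adjacent to some $z\in P$. Apply (C1) to $(z',z,\ldots,a,u,q)$ and $(z',z,\ldots,a',u,q)$, where the dots follow $P$. This gives $t(a,u,q)=t(a',u,q)$.

Otherwise, even a shortest such path $P$ contains every airport of $H-u$, and so $H-u=P$. As $H$ is not a cycle, $u$ has a neighbor $a''$ in $H$ that is interior to $P$. The previous argument applies to the pairs $a,a''$ and $a'',a'$, and gives the same equality. Reversing the itineraries proves the statement for $t(q,u,a)$.

\medskip
\emph{Step 3. After normalizing on the routes of a large block, $t$ vanishes on that block.}

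We start from the union in Step 1 and add ears. So let $t$ vanish on a 2-connected subgraph $H$ that has an airport of degree at least four. Let $Q$ be an ear of $H$, and call its ends $u$ and $v$. The two directions of $Q$ involve different routes and different connections, so we can treat them one after the other.

Consider the direction from $u$ to $v$, and normalize so that $t$ is zero on its connections. For a neighbor $a$ of $u$ in $H$, let $X(a)$ be the value of the connection from $(a,u)$ into $Q$. For a neighbor $b$ of $v$ in $H$, let $Y(b)$ be the value of the connection from $Q$ into $(v,b)$. It is enough to prove that, for all such $a$ and $b$,
\begin{equation}\label{xy}
X(a)+Y(b)=0.
\end{equation}
Indeed, $X$ and $Y$ are then opposite constants, and both are removed by normalizing with a constant on the routes of $Q$.

If $Q$ has an interior airport, $X$ and $Y$ are constant by Step 2. Since $H$ is 2-connected, it contains a path of length at least two from $v$ to $u$. This path and $Q$ form a cycle, and (C3) gives (\ref{xy}).

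Suppose now that $Q$ is a single link, so that $u$ and $v$ are not adjacent in $H$. We first prove (\ref{xy}) for $a\neq b$. There are three cases.
\begin{itemize}
\item Some path of $H-\{u,v\}$ joins $b$ to $a$. Apply (C3) to the cycle formed by this path and $(a,u,v,b)$.

\item Some path of $H$ joins $u$ to $v$ and avoids $a$ and $b$. Apply (C1) to $(a,u,v,b)$ and the itinerary that uses this path instead of $Q$.

\item Neither of the above holds. By 2-connectedness, every component of $H-\{u,v\}$ contains a neighbor of $u$ and a neighbor of $v$. So there are exactly two components, $C\ni a$ and $C'\ni b$. Take a shortest path of $H$ between $u$ and $v$ with interior in $C$, and another with interior in $C'$. Together they form a cycle $Z$ without chords in $H$. The first path contains $a$ and the second contains $b$, so $Z$ contains the links $ua$ and $vb$.

Since $H\neq Z$, one of the two components has an airport $z'$ outside $Z$ adjacent to an airport $z$ of $Z$ in the same component. If $z\in C$, apply (C1) to $(z',z,\ldots,a,u,v,b)$ and $(z',z,\ldots,v,b)$, where the dots follow $Z$ inside $C$. If $z\in C'$, apply (C1) to $(a,u,v,b,\ldots,z,z')$ and $(a,u,\ldots,z,z')$, where the dots follow $Z$ inside $C'$. In each pair, the first itinerary has value $X(a)+Y(b)$ and the second lies in $H$.
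\end{itemize}

Form the bipartite graph whose sides are copies of the neighborhoods of $u$ and $v$ in $H$, and join $a$ to $b$ when $a\neq b$. If this graph is connected, the equations just proved imply (\ref{xy}) for all pairs. It is a complete bipartite graph minus a matching, with at least two vertices on each side. So it is connected unless both neighborhoods are the same two-element set $\{a,a'\}$.

In that remaining case, $H-v$ is 2-connected. To see this, delete one more airport. If it is not $u$, paths through $v$ can be redirected through $u$. If it is $u$, note that each component of $H-\{u,v\}$ contains $a$ or $a'$. Were there two components, one would have a further airport, because $H$ has at least five, and then $a$ or $a'$ would be a cut vertex of $H$. Also, $H-v$ is not a cycle, since it has an airport of degree at least three. Step 2, applied to $H-v$ with $q=v$, gives $X(a)=X(a')$. Together with the equations for distinct neighbors, this yields (\ref{xy}).

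\medskip
\emph{Step 4. The function $t$ is exact.}

If there is no large block, $G$ is a path and we normalize along its two directions. Assume that there is a large block. Different blocks share no route, so by Step 3 we may assume that $t$ vanishes on every block.

Call two blocks adjacent if they share an airport. Since no airport lies in three blocks, this makes the set of blocks a tree, in which single links have degree at most two. For adjacent blocks $B,B'$, all connections from $B$ into $B'$ have one value $\theta(B,B')$. This follows by applying Step 2 to whichever of the two blocks are large.

The edges of the tree split into chains $B_0,\ldots,B_m$ with $m\geq1$. In each chain, $B_0$ is large, $B_1,\ldots,B_{m-1}$ are single links, and $B_m$ is either large or a single link that is a leaf. Normalize successively on the two routes of each single link in the chain. This makes $\theta$ zero, in both directions, between all consecutive blocks of the chain, except possibly between $B_{m-1}$ and $B_m$ when $B_m$ is large.

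In that case, let the chain leave $B_0$ at $u$ and enter $B_m$ at $u'$. Choose a cycle of $B_0$ through $u$ and a route $e$ on it that does not touch $u$. Choose a cycle of $B_m$ through $u'$ and a route $e'$ on it that does not touch $u'$. One admissible itinerary starts with $e$, follows the first cycle to $u$, crosses the chain, and follows the second cycle up to $e'$. Another starts with $e'$, continues along the second cycle to $u'$, crosses back, and follows the first cycle up to $e$. By (C2),
\[
\theta(B_{m-1},B_m)+\theta(B_m,B_{m-1})=0.
\]

So $\theta(B,B')=-\theta(B',B)$ for all adjacent blocks. As the blocks form a tree, there are numbers $\pi(B)$ with $\theta(B,B')=\pi(B')-\pi(B)$. Setting $\varphi(e)=\pi(B)$ for each route $e$ of $B$ shows that $t$ is exact.
\end{proof}

The next example shows that four paths cannot be replaced by three in part $(b)$.

\begin{example}\upshape
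Let $G$ be the complete graph on $\{a,b,d,v\}$. It is a single block, and any two airports are joined by three internally disjoint paths. Each admissible itinerary with at least two routes lies on exactly one of the six directed cycles of length four. Two different cycles of this kind share at most one route. Hence we may choose a separate weight system for each of them and still obtain a flight-by-flight rule with fixed ratios.

Use equal weights everywhere, except that on the cycle $a,v,b,d$ the route $(a,v)$ has double weight. The itineraries $(a,v,d)$, $(b,v,d)$, $(b,v,a)$, $(d,v,a)$, and $(d,v,b)$ lie on other cycles, so their fares are divided equally. For a weighted flights rule, this would force $w_{(a,v)}=w_{(v,b)}$. But the fare of $(a,v,b)$ is divided in the ratio $2:1$. So the rule satisfies the three axioms and is not in $\F$.
\end{example}

\section{Conclusions}

Weighted proration rests on weaker principles than those used by BL. Independence of other airlines and passenger monotonicity already force each fare to be divided among the flights of its own ticket. When all round trips are admissible, stable ratios between connecting flights then produce the weights.

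When itineraries are restricted, the conclusion depends on the network. The table collects our results for passenger monotonicity, independence of other airlines, and ratio preservation.

\begin{center}
\begin{tabular}{|p{3.3cm}|p{4.5cm}|p{5.3cm}|}
\hline
Itineraries & Networks & Is $\F$ characterized? \\ \hline
All round trips admissible & All & Yes, even with ratio preservation only for connections \\ \hline
At most $k$ flights & Radius $\rho$ & Yes if $k\geq\rho+3$; not always if $k=\rho+2$ \\ \hline
At most $k$ flights, $k\geq4$ & Two-way & Iff cycles of length at most $2k-2$ span the real cycle space \\ \hline
No repeated airport & Two-way, with four paths in each large block & Iff each airport lies in at most two blocks \\ \hline
\end{tabular}
\end{center}

We have not found an exact criterion in terms of the network for $\I_k$ or $\I_S$ when some routes are one-way. For $\I_S$, we also leave open the two-way networks in which each airport lies in at most two blocks but some large block lacks the four paths.

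\end{document}
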